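# Adding Taxa to a Phylogenetic Network: The Price of Correcting for Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis-Hastings samplers undersample symmetric phylogenetic networks unless their acceptance probabilities are corrected. For binary networks, the correction can be computed in polynomial time. We ask whether it can nevertheless turn an easy sampling problem into a hard one, and answer this for the problem of adding taxa to a given backbone network. Without the correction, the rSPR chain mixes in polynomial time for every backbone. With the correction, its worst-case mixing time for backbones of level $\ell$ is $2^{\Theta(\ell)}$, up to polynomial factors. It can even happen that almost all networks to be sampled are symmetric, while the corrected chain meets none of them for an exponentially long time. Finally, we show that no algorithm samples from the corrected distribution in polynomial time unless $\mathrm{NP}=\mathrm{RP}$, even for tree-based backbones.

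## 1 Introduction

Phylogenetic networks describe evolutionary histories in which lineages merge as well as split. They are often sampled by Markov chains that repeatedly apply small rearrangement moves. Part of the history may be known beforehand. In phylogenetic placement, for example, new taxa are added to a fixed reference phylogeny [18]. We consider the simplest such task for networks: sample uniformly from the leaf-labelled networks obtained by attaching new taxa to a given *backbone* network.

### 1.1 Correcting for Symmetries

Van Iersel, Janssen, Jones, Murakami and Reichling [22] showed that a sampler that distinguishes internal nodes undersamples each network $N$ by a factor $|\mathrm{Aut}(N)|$. They removed this bias by including a ratio of automorphism counts in the acceptance probability. They also studied the cost of computing this ratio, and proved that it is always $1$ for orchard networks. This is not so in the larger class of tree-based networks. Batle [2] has since shown that the automorphism groups of binary networks are $2$-groups, and that symmetric networks are rare when there are few reticulations.

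The correction also changes the distribution to which the chain must converge. This raises a question that does not seem to have been asked. *Even if automorphisms could be counted for free, can the correction turn an easy network sampling problem into a hard one?*

### 1.2 Mixing Times and Sampling up to Symmetry

For trees, the chain that moves one leaf at a time mixes in polynomial time [1, 20], and the order of its mixing time was recently determined [6]. Projecting a chain to isomorphism classes cannot slow it down (see, e.g., [3]), but the projection retains the bias.

Jerrum [13] proposed the Burnside process for sampling uniformly from the orbits of a permutation group on colourings. Goldberg and Jerrum showed that this process can be slow [10]. Using linear codes, they also showed that approximately counting these orbits is at least as hard as approximately counting independent sets in bipartite graphs [11]. These are the closest earlier results that we know. They concern a different chain and a different action, but we borrow the use of Burnside's lemma and of codes.

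### 1.3 Our Contribution

We prove that the uncorrected chain mixes in polynomial time for every backbone (Theorem 1). The corrected chain of [22] mixes in time $2^{O(\ell)}$ times a polynomial, where $\ell$ is the level of the backbone (Theorem 2). The exponential dependence is necessary: there are tree-based backbones for which the correction raises the mixing time from $O(s^2\log s)$ to $2^{\Omega(s)}$, where $s$ is the number of edges (Theorem 3). Finally, the difficulty is not specific to this chain. Uniform sampling and approximate counting are both NP-hard (Theorem 4), although the uncorrected distribution can be sampled by attaching each new taxon to a uniformly random edge.

## 2 Preliminaries

In this section, we recall the notions that we need and define the two chains.

### 2.1 Markov Chains

Let $K$ be a finite Markov chain that is reversible with respect to a positive distribution $\rho$ and stays put with probability at least $1/2$. Its *mixing time* is the number of steps after which it is within total variation distance $1/4$ of $\rho$, from every starting state. Its *Dirichlet form* is
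$$\mathcal E(f)=\tfrac12\sum_{x,y}\rho(x)K(x,y)\,(f(x)-f(y))^2 .$$
If $\mathrm{Var}_\rho f\le C\,\mathcal E(f)$ for all $f$, then $K$ is irreducible and its mixing time is at most
$$\lceil C\ln(4/\min\nolimits_x\rho(x))\rceil, \tag{1}$$
see [15, Chapters 12 and 13].

### 2.2 Phylogenetic Networks

A *network* is a directed acyclic graph without parallel edges. It has one root, of indegree 0 and outdegree 1. Its other nodes are tree nodes (indegree 1, outdegree 2), reticulations (indegree 2, outdegree 1) and leaves (indegree 1, outdegree 0). The leaves are labelled by distinct taxa, and isomorphisms preserve these labels. We write $a(N)=|\mathrm{Aut}(N)|$ and call $N$ *symmetric* if $a(N)>1$.

A *blob* is a biconnected component that is not a single edge. The *level* of a network is the largest number of reticulations in a blob, or $0$ if there are no blobs. A network is *tree-based* if it has a rooted spanning tree with the same leaves as the network [7].

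An *rSPR move* detaches one end of an edge and reattaches it on another edge. As in [22], a *proposal* consists of a moving edge, one of its ends, and a target edge. A network with $s$ edges thus has $2s^2$ proposals. A proposal is *valid* if it defines a move that results in a network.

### 2.3 Adding Taxa to a Backbone

To *attach* a taxon to an edge, subdivide the edge and give the new node a leaf child with that label. The reverse operation *deletes* the taxon.

Throughout, $B$ is a network with $b$ edges, $\Gamma=\mathrm{Aut}(B)$, and $Y$ is a set of $m\ge1$ new taxa. Let $\Omega$ be the set of networks, up to isomorphism, obtained from $B$ by attaching the taxa of $Y$ one after another. Each has $s=b+2m$ edges.

**Definition 1.** The following two chains on $\Omega$ stay put with probability $1/2$, and otherwise draw a uniformly random proposal. They reject it if it is invalid or leads out of $\Omega$. Any other proposal $N\to N'$ is always accepted by the *uncorrected chain*, and is accepted with probability $\min(1,a(N')/a(N))$ by the *corrected chain*.

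By [22, Theorem 3], the corrected chain is reversible with respect to the uniform distribution $\pi$ on $\Omega$, and the uncorrected chain with respect to $\nu(N)\propto1/a(N)$. We denote their Dirichlet forms by $\mathcal E_c$ and $\mathcal E_u$. A step of either chain takes polynomial time, since the degrees are bounded [16].

A *placement* is the result of attaching the taxa of $Y$ to $B$ when the nodes of $B$ keep their names. Equivalently, some edges of $B$ are subdivided, a binary tree hangs from each subdividing node, and the leaves of these trees are labelled bijectively by $Y$. In particular, every placement can be built in any order of the taxa. A placement *uses* the edges of $B$ that it subdivides.

Each attachment adds two edges. Hence, the number of placements that use only edges from a given set of $x$ edges is
$$W(x)=x(x+2)\cdots(x+2m-2).$$
The function $W$ is increasing and log-concave for $x>0$.

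The group $\Gamma$ acts on the set $\mathcal P$ of placements. Let $\mathcal P_g$ be the set of placements fixed by $g$, and let $\mathrm{fix}(g)\ge1$ be the number of edges of $B$ fixed by $g$. Put
$$Z=\sum_{g\in\Gamma}W(\mathrm{fix}(g)),\qquad p(g)=W(\mathrm{fix}(g))/Z .$$

**Lemma 1.**

1. *The networks in $\Omega$ correspond to the orbits of $\Gamma$ on $\mathcal P$, and $a(P)$ is the order of the stabilizer of $P$.*
2. *We have $P\in\mathcal P_g$ if and only if $g$ fixes every edge used by $P$.*
3. *A uniformly random placement gives a network with distribution $\nu$.*
4. *We have $Z=|\Gamma||\Omega|$. If $(g,P)$ is uniform among the pairs with $P\in\mathcal P_g$, then $g$ has distribution $p$, and $P$ gives a network with distribution $\pi$.*

*Proof.* After deleting $Y$, an isomorphism between the networks of $P$ and $P'$ induces some $g\in\Gamma$ with $gP=P'$. Conversely, each such $g$ extends uniquely to an isomorphism, since the remaining nodes lie on subdivided edges or in leaf-labelled trees. This proves the first claim. The second holds because the taxa are distinct. The orbit of a network $N$ consists of $|\Gamma|/a(N)$ placements, and so it contributes $|\Gamma|$ pairs $(g,P)$. Together with $|\mathcal P_g|=W(\mathrm{fix}(g))$, this gives the last two claims. ∎

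## 3 Rapid Mixing

In this section, we bound both mixing times from above. Write $P\sim_yP'$ if two placements agree after deleting $y\in Y$. If $P\ne P'$, then a valid move of the edge entering $y$ turns $P$ into $P'$. Different pairs $(y,P')$ correspond to different proposals, each drawn with probability $1/(4s^2)$.

View a function $f$ on $\Omega$ as a function on $\mathcal P$. Keeping only these moves and using Lemma 1, we get
$$\mathcal E_u(f)\ge\frac1{8s^2|\mathcal P|}\sum_{y}\sum_{P\sim_yP'}(f(P)-f(P'))^2, \tag{2}$$
$$\mathcal E_c(f)\ge\frac1{8s^2Z}\sum_{y}\sum_{P\sim_yP'}\min(a(P),a(P'))\,(f(P)-f(P'))^2. \tag{3}$$
Here and below, such sums run over ordered pairs.

### 3.1 The Uncorrected Chain

The following lemma adapts a triangularization that is familiar for down-up chains [8].

**Lemma 2.** *Let $\mathcal Q$ be the set of placements that use only edges from a given set of $x\ge1$ edges. If $f:\mathcal Q\to\mathbb R$ has mean $\bar f$, then*
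$$\sum_{P\in\mathcal Q}(f(P)-\bar f)^2\le\frac1{2x}\sum_{y\in Y}\ \sum_{P\sim_yP'\text{ in }\mathcal Q}(f(P)-f(P'))^2 .$$

*Proof.* Each class of $\sim_y$ in $\mathcal Q$ has $h=x+2m-2$ elements. Let $E_y$ be the orthogonal projection that averages over these classes, and put $\Delta=\sum_y(I-E_y)$. The double sum in the statement equals $2h\langle f,\Delta f\rangle$. Since $\Delta$ is self-adjoint and vanishes on constants, it suffices to show that its eigenvalues on functions modulo constants are at least $x/h$.

For $A\subseteq Y$, let $P|A$ be obtained by deleting $Y\setminus A$, and let $\mathcal Q_A=\{P|A:P\in\mathcal Q\}$. Let $V_r$ be spanned by the functions $P\mapsto\phi(P|A)$ with $|A|=r$ and $\phi\in\mathbb R^{\mathcal Q_A}$. Then $V_0\subseteq\dots\subseteq V_m$, where $V_0$ consists of the constants and $V_m$ of all functions.

If $y\notin A$, then $E_y$ fixes $\phi(P|A)$. Suppose that $y\in A$. Attaching $y$ to $P|(Y\setminus\{y\})$ and then deleting $Y\setminus A$ amounts to attaching $y$ to some edge $e$ of $P|(A\setminus\{y\})$. The number of attachments that give $e$ is $1+2n_e$, where $n_e$ is the number of taxa of $Y\setminus A$ that hang from $e$. Therefore $E_y$ maps $\phi(P|A)$ to a function in $V_{r-1}$ plus
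$$\frac2h\sum_{z\in Y\setminus A}\phi^{yz}\big(P|((A\setminus\{y\})\cup\{z\})\big),$$
where $\phi^{yz}$ is $\phi$ with $z$ in the role of $y$.

It follows that $\Delta$ preserves each $V_r$. Its action on $V_r/V_{r-1}$ is a quotient of the operator $rI-(2/h)S$ on $\bigoplus_{|A|=r}\mathbb R^{\mathcal Q_A}$, where $S\phi=\sum_{y\in A,\,z\notin A}\phi^{yz}$. The matrix $S$ is non-negative with column sums $r(m-r)$, so this number bounds its spectral radius. For $r\ge1$, every eigenvalue of $\Delta$ on $V_r/V_{r-1}$ is thus at least
$$r-\frac{2r(m-r)}h=\frac{r(x+2r-2)}h\ge\frac xh. \qquad ∎$$

**Theorem 1.** *For every backbone, the uncorrected chain has mixing time $O(s^2(m/b)\log s)$. In particular, this is $O(s^3\log s)$.*

*Proof.* Lemma 2 with $x=b$ and inequality (2) give $\mathrm{Var}_\nu f\le(4s^2/b)\,\mathcal E_u(f)$. Since $\nu(N)\ge1/|\mathcal P|\ge s^{-m}$, the result follows from (1). ∎

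### 3.2 The Corrected Chain and the Level of the Backbone

Comparing the two chains directly loses a factor $|\Gamma|$, which can be exponential in $s$ already at level 2. We instead use the product structure of $\Gamma$.

**Lemma 3.** *If $B$ has level $\ell$, then $\Gamma=\Gamma_1\times\dots\times\Gamma_q$ with $1\le q\le s$, where the factors move disjoint sets of edges and $|\Gamma_i|\le2^\ell$.*

*Proof.* Each cut edge lies on all paths from the root to some leaf. The edges with this property for a given leaf are linearly ordered, so every automorphism fixes every cut edge. It therefore maps each blob to itself and fixes all nodes outside the blobs. The blobs are node-disjoint, so $\Gamma$ is the product of the subgroups $\Gamma_i$ that move only nodes of the $i$-th blob. If there are no blobs, take one trivial factor.

Order the two parents of each reticulation. For an automorphism $g$ and each reticulation $v$, record whether $g$ maps the first parent of $v$ to the first parent of $g(v)$. Working upwards from the leaves, these bits determine $g$. For $g\in\Gamma_i$, only the bits in the $i$-th blob can vary. ∎

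Let $\delta_i(g_i)$ be the number of edges moved by $g_i\in\Gamma_i$, so that $\mathrm{fix}(g)=b-\sum_i\delta_i(g_i)$. Thus $p(g)$ is a log-concave function of a sum over the coordinates, as in the knapsack problem [19]. We use canonical paths with complementary encodings [14], and construct the paths with the following theorem.

**Mountain Climbing Theorem** (see [12]). *Let $u,v:[0,1]\to[0,1]$ be continuous piecewise linear functions that fix $0$ and $1$. Then there are functions $\alpha,\beta$ of the same kind with $u\circ\alpha=v\circ\beta$.*

Constant pieces are allowed, since one climber can wait while the other crosses a plateau.

A *pattern* is a word $w\in\{0,1,*\}^q$. For $g,h\in\Gamma$, let $w(g,h)$ have $i$-th coordinate $g_i$, $h_i$ or the identity, according as $w_i$ is $0$, $1$ or $*$.

Divide a circle into $q$ unit intervals. An arc covers some fraction $\theta_i$ of the $i$-th interval. Its *arc pattern* has $w_i=\theta_i$ if $\theta_i\in\{0,1\}$, and $w_i=*$ otherwise. An arc pattern has at most two stars. Each end of an arc lies at one of $q$ division points or in one of $q$ open intervals, and these data leave at most two patterns. Hence there are at most $8q^2$ arc patterns.

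Write $z\to z'$ if $z'$ is obtained from $z\in\Gamma$ by replacing at most two coordinates with the identity.

**Lemma 4.** *Any $g,h\in\Gamma$ are joined by a sequence of distinct elements of $\Gamma$ with the following properties.*

1. *Consecutive elements $z,z'$ satisfy $z\to z'$ or $z'\to z$.*
2. *Each element equals $w(g,h)$ for an arc pattern $w$ with $p(g)p(h)\le p(w(g,h))\,p(w(h,g))$.*

*Proof.* Put $d_i=\delta_i(g_i)-\delta_i(h_i)$, and let $\bar d$ be the mean of the $d_i$. Define a continuous height function on the circle with slope $d_i-\bar d$ on the $i$-th interval. By the Mountain Climbing Theorem, two climbers can walk from a lowest point to a highest point, along opposite sides of the circle, while staying at equal heights. The arc between them that contains the starting point changes from a single point into the whole circle. If the height is constant, simply let an arc grow at constant speed.

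At all times $\sum_i\theta_i(d_i-\bar d)=0$. Hence
$$x=\mathrm{fix}(g)+\sum_i\theta_id_i=\mathrm{fix}(g)+\bar d\sum_i\theta_i$$
lies between $\mathrm{fix}(g)$ and $\mathrm{fix}(g)+q\bar d=\mathrm{fix}(h)$. The identity moves no edges, so the current pattern $w$ satisfies
$$\mathrm{fix}(w(g,h))\ge x,\qquad \mathrm{fix}(w(h,g))\ge\mathrm{fix}(g)+\mathrm{fix}(h)-x .$$
Since $W$ is increasing and log-concave, the second property follows.

The $\theta_i$ are piecewise linear in time, so the pattern is constant between finitely many moments. By continuity, the pattern just before or after such a moment is obtained from the pattern at that moment by turning at most two letters into stars. The successive elements $w(g,h)$ therefore have the first property. Finally, erase all loops from the sequence. ∎

We now view $\pi$ as a mixture over $g\in\Gamma$, in the spirit of [17].

**Theorem 2.** *For every backbone of level $\ell$, the corrected chain has mixing time $O(64^\ell s^9\log s)$.*

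*Proof.* Let $f:\Omega\to\mathbb R$. Let $F(g)$ and $V(g)$ be the mean and variance of $f$ under the uniform distribution on $\mathcal P_g$. By Lemma 1,
$$\mathrm{Var}_\pi f=D+\mathrm{Var}_pF,\qquad\text{where }D=\sum_gp(g)V(g).$$
Apply Lemma 2 to each $\mathcal P_g$. Two placements $P,P'$ lie together in at most $\min(a(P),a(P'))$ of these sets. So (3) gives $D\le4s^2\,\mathcal E_c(f)$.

If $z\to z'$, then $\mathcal P_z\subseteq\mathcal P_{z'}$. By Jensen's inequality,
$$p(z)\,(F(z)-F(z'))^2\le\frac1Z\sum_{P\in\mathcal P_z}(f(P)-F(z'))^2\le p(z')V(z'). \tag{4}$$

Put $\gamma=2^\ell$, and fix a sequence as in Lemma 4 for each pair $(g,h)$. Each sequence has at most $8q^2$ elements. The triple $(w,w(g,h),w(h,g))$ determines $g$ and $h$ outside the stars of $w$, so it arises from at most $\gamma^4$ pairs. For fixed $z$, summing over $w$ and $w(h,g)$ gives
$$\sum_{(g,h)\text{ whose sequence contains }z}p(g)p(h)\le8q^2\gamma^4\,p(z).$$
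By the Cauchy-Schwarz inequality along each sequence,
$$\mathrm{Var}_pF=\tfrac12\sum_{g,h}p(g)p(h)(F(g)-F(h))^2\le32q^4\gamma^4\sum_{z\to z'}p(z)(F(z)-F(z'))^2 .$$
For each $z'$, at most $(q\gamma)^2$ elements $z$ satisfy $z\to z'$. Hence (4) yields $\mathrm{Var}_pF\le32(q\gamma)^6D$.

Altogether, $\mathrm{Var}_\pi f\le132\cdot64^\ell s^8\,\mathcal E_c(f)$. Since $|\Omega|\le s^m$, the result follows from (1). ∎

## 4 Symmetries That Obstruct Sampling

In this section, we construct backbones with prescribed automorphism groups, and use them to prove two lower bounds.

### 4.1 Networks with Prescribed Automorphisms

We encode linear equations by automorphisms, an idea that goes back to Cai, Fürer and Immerman [4].

**Definition 2.** A *linked system* consists of a space $G=\mathbb F_2^d$ with $d\ge2$, a number $t$ of *factors*, and a list of *links*. A link is an equation $\lambda(g_i)=\lambda'(g_j)$, where $i\ne j$ and $\lambda,\lambda':G\to\mathbb F_2$ are non-zero linear forms. The *solution group* consists of all $(g_1,\dots,g_t)\in G^t$ that satisfy every link.

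A *diamond* has nodes $v_1,v_2,v_3,v_4$ and edges $v_1v_2$, $v_1v_3$, $v_2v_3$, $v_2v_4$, $v_3v_4$. To *pad* an edge by $L$ is to insert $L$ diamonds into it in series. This replaces it by $6L+1$ edges.

**Lemma 5.** *Given a linked system with $J$ links, one can construct a network $B_0$ with $b_0=O((td+J)d2^d)$ edges, in time polynomial in this bound, such that the following hold.*

1. *$\mathrm{Aut}(B_0)$ is the solution group.*
2. *For each factor $i$, there are $|G|$ special edges, indexed by $G$, on which a solution $g$ acts as translation by $g_i$.*
3. *Pad the root edge by $L_0$ and every special edge of factor $i$ by $L_i$, where all $L_i\ge0$. The resulting network is tree-based and has the same automorphism group.*

*Proof.* A *hierarchy* on a set of size $2^h$ is a sequence of partitions $\Pi_0,\dots,\Pi_h$, where $\Pi_0$ consists of singletons and each class of $\Pi_{r+1}$ is the union of two classes of $\Pi_r$. Take disjoint copies $U_1,\dots,U_t$ of $G$, whose elements we call *points*. Form the following hierarchies.

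- For each $i$ and each standard basis vector $v$, take the cosets in $U_i$ of a complete flag of subspaces whose one-dimensional member is $\{0,v\}$.
- For each link, take a hierarchy on $U_i\cup U_j$. The partitions $\Pi_0,\dots,\Pi_{d-1}$ consist of the cosets of complete flags of $\ker\lambda$ in $U_i$ and of $\ker\lambda'$ in $U_j$. The partition $\Pi_d$ groups the points by the value of $\lambda$ or $\lambda'$.

A permutation of the points preserves the hierarchies of the first kind exactly when it acts on each $U_i$ as a translation, say by $g_i$. Indeed, it must commute with adding each basis vector. These translations preserve the hierarchy of a link exactly when $\lambda(g_i)=\lambda'(g_j)$. Thus the permutations preserving all hierarchies form the solution group.

For each hierarchy $\Pi_0,\dots,\Pi_h$ we build a *funnel*. For $A\in\Pi_r$ and $w\in\{0,1\}^r$, it has a tree node $T(A,w)$ if $r<h$, and a reticulation $R(A,w)$ if $r>0$. The children of $T(A,w)$ are $R(A^+,w0)$ and $R(A^+,w1)$, where $A\subset A^+\in\Pi_{r+1}$. The child of $R(A,w)$ is $T(A,w)$ if $r<h$, and a new leaf with index $w$ if $r=h$. The nodes $T(\{u\},\emptyset)$ are the *entries* of the funnel.

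A node with indices $(A,w)$ is reachable from exactly the entries of the points in $A$. It reaches exactly the leaves of its funnel whose index starts with $w$. Hence a permutation of the entries extends to a leaf-fixing automorphism of the funnel if and only if it preserves the hierarchy, and the extension is unique.

We join the root to all entries by a binary tree with three layers. The first layer is any binary tree with $t$ tips. Its $i$-th tip is the top of a complete binary tree whose nodes are the classes of one hierarchy on $U_i$, so that its tips are the points of $U_i$. Each point $u$ is the top of a binary tree whose tips are the entries of $u$ in the various funnels, of which there are at least two. We use the same shape and arrangement for all $u\in U_i$. This defines $B_0$, and its size is as claimed. The special edges are the edges entering the points.

Every solution induces an automorphism of $B_0$. Conversely, a funnel consists of exactly those nodes that reach only leaves of that funnel. So an automorphism preserves each funnel and its set of entries. The entries of a funnel on $U_i$ all lie at the same distance below their points. The automorphism therefore permutes $U_i$, and it permutes the entries of every funnel accordingly. This permutation of the points preserves all hierarchies and determines the automorphism. This proves the first two claims.

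The network $B_0$ has no triangles, because no reticulation has adjacent parents. After padding, the new nodes are therefore exactly the nodes on triangles. Each inserted series of diamonds has a directed Hamiltonian path and so has no symmetry of its own. Hence padding preserves the automorphism group.

For a spanning tree, keep only the path $v_1v_2v_3v_4$ in each diamond. The reticulations of the funnels come in pairs that share both parents. Of the four edges entering each pair, keep two disjoint ones. Keep all other edges. Every non-root node then has one parent and every non-leaf has a child, so the network is tree-based. ∎

For the padded network, we have
$$\mathrm{fix}(g)=\mathrm{fix}_0(g)+6L_0+6|G|\sum_{i\ge1:\ g_i=0}L_i, \tag{5}$$
where $\mathrm{fix}_0(g)\le b_0$ is the number of fixed edges in $B_0$.

### 4.2 The Corrected Chain Can Be Exponentially Slow

We use the following result of Gallager [9, Chapter 2]. There is a constant $\delta>0$ such that, for infinitely many $t$, some binary linear code of length $2t$ has minimum distance at least $2\delta t$ and is defined by $t$ parity checks, with six coordinates in each check and each coordinate in three checks. Such a code has dimension at least $t$.

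**Theorem 3.** *There are a constant $c>0$ and arbitrarily large instances $(B,Y)$, with $B$ tree-based and $m\le b$, such that the following hold.*

1. *Under $\nu$, a network is symmetric with probability at most $2^{-cs}$.*
2. *Under $\pi$, a network is symmetric with probability at least $1-2^{-cs}$.*
3. *Started from $\nu$, the corrected chain visits a symmetric network within $\tau$ steps with probability at most $(\tau+1)2^{-cs}$.*

*In particular, the mixing time is $O(s^2\log s)$ without the correction and $2^{\Omega(s)}$ with it.*

*Proof.* Take one of Gallager's codes. Put $\kappa=\lceil5/\delta\rceil$, $r=2\kappa+1$ and $m=\kappa t$. Let $G$ be the space of six-tuples of vectors in $\mathbb F_2^r$ with sum zero. Take one factor for each check, and regard its six entries as values for the coordinates in that check. Add links stating, bit by bit, that different checks give the same value to a common coordinate.

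A solution is then an $r$-tuple of codewords, so $|\Gamma|\ge2^{rt}$. A non-zero solution is non-zero in at least $2\delta t$ coordinates, and thus in at least $\delta t$ factors.

Apply Lemma 5 with $L_i=L$ for all factors and $L_0=t|G|L$. Put $M=6t|G|L$, so that $b=b_0+2M$. Since $b_0=O(t)$, we can choose a constant $L$ such that $b_0+2m\le M$. Then $m\le b$ and $s\le3M=O(t)$.

For the first claim, build a uniform placement by attaching each taxon in turn to a uniformly random edge. If it is symmetric, then by Lemma 1 there are at least $\delta t$ factors whose padded special edges are all unused. For a given set of that many factors, each attachment must avoid at least $\delta M$ out of at most $3M$ edges. A union bound gives probability at most
$$2^t(1-\delta/3)^m\le2^t\exp(-5t/3)\le2^{-t}.$$

For the second claim, each network without symmetry corresponds to $|\Gamma|$ placements. So there are at most $(3M)^m2^{-rt}$ such networks. The placements that use only the padded root edge are fixed by $\Gamma$, and give at least $M^m$ distinct networks. Hence the fraction of networks without symmetry is at most $3^{\kappa t}2^{-rt}\le2^{-t}$.

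For the third claim, run both chains from the same sample of $\nu$, with the same random choices. As long as the uncorrected chain has not visited a symmetric network, all correction factors equal $1$ and the chains agree. The uncorrected chain is stationary, so it visits a symmetric network within $\tau$ steps with probability at most $(\tau+1)2^{-t}$.

As $s=O(t)$, the three claims follow. After $\tau$ steps, the corrected chain is at distance at least $1-(\tau+2)2^{-t}$ from $\pi$, which gives the lower bound. The upper bound is Theorem 1. ∎

Since $\ell\le s$, the factor $64^\ell$ in Theorem 2 cannot be replaced by $2^{o(\ell)}$, even at the cost of a larger polynomial.

### 4.3 Uniform Sampling Is NP-Hard

We now show that changing the algorithm does not help. The reduction exploits the fixed number of new taxa, much as fixing the magnetization makes the ferromagnetic Ising model hard [5].

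**Theorem 4.** *The following hold for inputs $(B,Y)$, even when $B$ is tree-based and $\mathrm{Aut}(B)$ is an elementary abelian $2$-group.*

1. *For some constant $c>0$, it is NP-hard to approximate $|\Omega|$ within a factor $2^{s^c}$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples from a distribution within total variation distance $1/2$ of $\pi$.*

*Proof.* We reduce from Clique. Let $H$ be a graph with $n$ vertices, where $n$ is sufficiently large, and let $3\le k\le n$. Write $e(S)$ for the number of edges inside $S\subseteq V(H)$.

**Parameters.** Put $m=n^4$, $\eta=1/(2n^2)$ and $\xi=\eta/36$. Let $Q$ be the least power of two with $Q\ge144n^8$. Choose an integer $K$ such that $\beta=Q^{K/m}$ satisfies
$$(1+\eta)\,\frac{k+1}{k-1}\ \le\ \beta\ \le\ \frac1{1+\eta}\cdot\frac k{k-2}. \tag{6}$$
To see that $K$ exists, note that
$$\frac{k(k-1)}{(k-2)(k+1)}\ge1+4\eta\ge(1+\eta)^3 .$$
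So the two bounds in (6) differ by a factor of at least $1+\eta$, whereas $Q^{1/m}\le1+\eta$ for large $n$. We have $2\le K\le m$, and $K$ can be found by comparing $m$-th powers.

**The backbone.** We construct a linked system whose solutions are the families $g=(\sigma_v)_{v\in V(H)}$ of polynomials of degree less than $K$ over $\mathbb F_Q$. Take $G=\mathbb F_Q^2$. For each vertex $v$ and each $x\in\mathbb F_Q$, take factors $(\alpha_j,y_j)$ for $0\le j\le K-2$, and require $y_{j-1}=\alpha_j+xy_j$ for $j\ge1$. For fixed $v$, also require that $\alpha_0,\dots,\alpha_{K-2},y_{K-2}$ do not depend on $x$. These are the coefficients of $\sigma_v$, and $\sigma_v(x)=\alpha_0+xy_0$ by Horner's rule.

For each edge $uv$ of $H$ and each $x\in\mathbb F_Q$, add a *test factor*, required to equal $(\sigma_u(x),\sigma_v(x))$. All requirements consist of equations between non-zero $\mathbb F_Q$-linear forms on two different factors. Each such equation amounts to $\log_2Q$ links.

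Apply Lemma 5, padding the special edges of the test factors by $L=b_0+2m$ and padding nothing else. This gives a backbone $B$ of size polynomial in $n$, with $|\Gamma|=Q^{Kn}$.

**Counting.** For $g\in\Gamma$, let $S(g)=\{v:\sigma_v=0\}$. A non-zero $\sigma_v$ has fewer than $K$ roots. So if $S(g)=S$, then the number of test factors equal to zero lies between $Qe(S)$ and $Qe(S)+n^2K$. Put $M=6Q^3L$. Since $n^2K/Q\le\xi/2$ and $b_0+2m\le\xi M/2$, equation (5) gives
$$(M\,e(S))^m\le W(\mathrm{fix}(g))\le(M(e(S)+\xi))^m .$$

Let $\omega(S)=|\Gamma|^{-1}\sum_{g:S(g)=S}W(\mathrm{fix}(g))$. By Lemma 1, $|\Omega|=\sum_S\omega(S)$. There are $(Q^K-1)^{n-|S|}$ elements $g$ with $S(g)=S$, and this is at least half of $Q^{K(n-|S|)}$. Hence
$$\tfrac12\big(M\,e(S)\,\beta^{-|S|}\big)^m\le\omega(S)\le\big(M(e(S)+\xi)\,\beta^{-|S|}\big)^m . \tag{7}$$

Put $c_j=\binom j2\beta^{-j}$. For $j\ge2$ we have $c_{j+1}/c_j=(j+1)/((j-1)\beta)$. By (6), it follows that $c_j\le c_k/(1+\eta)$ for all $j\ne k$. Also $\binom k2-1\le\binom k2/(1+\eta)$, and $c_k\ge1/9$ because $\beta^k\le(k/(k-2))^k\le27$. Every set $S$ that is not a $k$-clique therefore satisfies
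$$(e(S)+\xi)\,\beta^{-|S|}\le\frac{c_k}{1+\eta}+9\xi c_k\le(1-\eta/4)\,c_k .$$

Let $\Lambda=(Mc_k)^m$, a rational number computable in polynomial time. By (7), each $k$-clique has $\omega(S)\ge\Lambda/2$, whereas all other sets together contribute at most
$$2^n\exp(-\eta m/4)\,\Lambda=2^n\exp(-n^2/8)\,\Lambda\le2^{-n}\Lambda .$$
Thus $|\Omega|\ge\Lambda/2$ if $H$ has a $k$-clique, and $|\Omega|\le2^{-n}\Lambda$ otherwise. As $s$ is polynomial in $n$, this proves the first claim.

**Sampling.** Given $N\in\Omega$, delete $Y$ and find an isomorphism to $B$ [16]. This gives a placement that represents $N$. Its stabilizer is the pointwise stabilizer in $\Gamma$ of the edges it uses, and can be computed in polynomial time [21]. Since $\Gamma$ is abelian, this subgroup does not depend on the chosen isomorphism. Draw $g$ uniformly from it, and accept if $S(g)$ is a $k$-clique.

If $H$ has no $k$-clique, we never accept. Suppose that it has one. If $N$ has distribution $\pi$, then $g$ has distribution $p$ by Lemma 1, so $S(g)=S$ with probability $\omega(S)/|\Omega|$. We then accept with probability at least $1-2^{1-n}$. With a sampler within distance $1/2$ of $\pi$, we still accept with probability at least $1/2-2^{1-n}$. Such a sampler would put Clique in RP. ∎

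## 5 Discussion

We have shown that the cost of correcting for symmetries is not limited to counting automorphisms. When taxa are added to a backbone, the uncorrected chain is always fast, whereas the worst-case mixing time of the corrected chain is exponential in the level.

### 5.1 Consequences for Sampling

An orchard backbone has no symmetries [22, Theorem 4], so by Lemma 1 the two chains coincide. For backbones of level $O(\log s)$, the corrected chain mixes in polynomial time even if the automorphism group is exponentially large. For general tree-based backbones, no efficient uniform sampler exists unless $\mathrm{NP}=\mathrm{RP}$.

Theorem 3 also limits what can be learned from a trial run. One might run both chains, find that they agree and meet no symmetric networks, and conclude that symmetry is irrelevant. For the backbones of Theorem 3, runs started from a uniform placement behave in exactly this way for exponentially many steps, although almost every network in the class is symmetric.

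### 5.2 Conclusions and Open Questions

Our lower bounds are worst-case results for constrained classes. They make no claim about the space of all networks with given numbers of leaves and reticulations, or about backbones inferred from data.

We have not optimized the base or the polynomial in Theorem 2, and it would be useful to know their true values. The backbones of Section 4 also have many leaves. Does the corrected chain mix in polynomial time for tree-based backbones with a bounded number of leaves?
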